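# For Every Shape of Large Entropy, Range Estimation with $\varepsilon^{3+\delta}$ Accuracy Is Infeasible Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of a polynomial of fixed degree over a box of size $\varepsilon\to0$ can be feasibly estimated with accuracy $\varepsilon^{2-\delta}$, and Kreinovich showed that the exponent 2 cannot be exceeded unless P=NP. Over a ball, accuracy $\varepsilon^{3-\delta}$ is feasible. We ask whether some other shape does better still. We allow arbitrary compact sets in $\mathbb R^n$, provided that they have large entropy: roughly, that they contain $2^{n^\gamma}$ well-separated points for some $\gamma>0$.

For every such shape, accuracy $\varepsilon^{3+\delta}$ is infeasible already for cubic polynomials, unless NP ⊆ P/poly. Unconditionally, this accuracy requires semidefinite relaxations of size $2^{n^{\Omega(1)}}$. For convex bodies that contain a ball of radius $2^{-\mathrm{poly}(n)}$, the assumption NP≠RP suffices. We also show that, at inverse-polynomial accuracy, entropy alone decides whether cubic polynomials on a given shape have semidefinite relaxations of size $2^{n^{o(1)}}$.

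## 1 Formulation of the Problem

In interval computations, we know a set that contains the inputs $x=(x_1,\ldots,x_n)$ of a function $f$, and we want the smallest and the largest possible values of $f(x)$. The set is usually small, so methods are compared by how fast their error decreases with its size $\varepsilon$.

For one or two variables, there are methods whose error decreases faster than $\varepsilon^2$ [5, 22]; see [18] for a general discussion. A. Neumaier asked which accuracies remain feasible, i.e., attainable in polynomial time, when $n$ grows. For boxes, the answer is known.

**Theorem.** (Kreinovich 2002 [10]) *Consider polynomials of bounded degree and bounded non-linearity on boxes of width $\varepsilon$. Asymptotic accuracy $c\varepsilon^{2-\delta}$ is feasible for all $c,\delta>0$. For small $c$, asymptotic accuracy $c\varepsilon^2$ is NP-hard, even for quadratic polynomials.*

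A box, however, is only one way to describe uncertainty. One can also use ellipsoids, zonotopes, simplices, or non-convex sets such as polynomial images of boxes (for the complexity of some non-interval descriptions, see [11]). The choice matters. A quadratic polynomial can be feasibly optimized over a ball [21], so for balls the exponent rises from 2 to 3. It stops there because of the following result.

**Theorem.** (Nesterov 2003 [17]) *Maximizing a cubic form over the Euclidean ball is NP-hard.*

This leads to Neumaier's question in its general form: *if we are free to choose the shape of the uncertainty set, which accuracy is feasible?*

If the sets contain a ball of radius $2^{-\mathrm{poly}(n)}$ around the origin, the exponent cannot exceed 4 unless P=NP. Indeed, non-negativity of a quartic form is NP-hard to test [16], and it can be tested in any neighborhood of the origin. No such argument is available in degree 3. A polynomial of degree at most 3 that is non-negative on $\mathbb R^n$ has no cubic terms, and unconstrained local minimality for cubic polynomials can be checked in polynomial time [1]. So the hardness has to come from the set itself, about which we know almost nothing.

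Earlier hardness results concern special classes of convex sets. Hou and So [9] treated forms of degree at least 3 on $\ell_p$ balls with $2\le p\le\infty$. Bhattiprolu, Lee, and Naor [4] showed, under the Small-Set Expansion Hypothesis, that quadratic forms are hard to maximize approximately over symmetric convex bodies with polynomially large type-2 constant.

In this paper, we show that, unless NP ⊆ P/poly, the exponent 3 is optimal among all shapes of large entropy. No convexity, connectedness, smoothness, or interior is needed.

## 2 Definitions and the Main Results

We write $|x|$ for the Euclidean norm and $B_n$ for the unit ball of $\mathbb R^n$. Logarithms are binary. "Cubic" means "of degree at most 3", while a cubic *form* is homogeneous. A polynomial is *normalized* if all its coefficients lie in $[-1,1]$.

**Definition 1.** *A shape is a sequence of non-empty compact sets $K_n\subseteq B_n$. The range estimation problem for this shape and for degree $d$ is as follows.*

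*GIVEN: the number $n$ (in unary), a normalized polynomial $f(x_1,\ldots,x_n)$ of degree $\le d$ with rational coefficients, and a rational $\varepsilon\in(0,1]$.*

*COMPUTE: estimates for the minimum and the maximum of $f$ on $\varepsilon K_n$.*

*An algorithm has asymptotic accuracy $\varepsilon^\alpha$ if, for some polynomial $P$, both errors are at most $\varepsilon^\alpha$ whenever $\varepsilon\le2^{-P(n)}$.*

The shape is not part of the input, so an algorithm may be tailored to it. Any error bound of the form $2^{\mathrm{poly}(n)}\varepsilon^{3+\delta}$ gives asymptotic accuracy $\varepsilon^{3+\delta/2}$. Our benchmark is the following consequence of known results.

**Proposition 1.** *For $K_n=B_n$, every fixed degree $d$, and every $\delta>0$, asymptotic accuracy $\varepsilon^{3-\delta}$ is feasible.*

A lower bound needs some condition on the shape, since on a few explicitly given points we can simply evaluate $f$. Our condition only counts points.

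**Definition 2.** *The entropy $H(K,\rho)$ is the logarithm of the largest number of points of $K$ whose pairwise distances are at least $\rho$.*

*A shape has large entropy if there are $\gamma>0$ and a polynomial $P$ with the following property. For every large $n$, there are $\rho\in(0,1]$ and an affine map $A:\mathbb R^n\to\mathbb R^n$, with coefficients bounded by $2^{P(n)}$, such that*
$$A(K_n)\subseteq B_n\qquad\text{and}\qquad H(A(K_n),\rho)\ge n^\gamma\log^2(n/\rho).$$

For example, the following shapes have large entropy (here $0<\gamma<1$):

- convex sets that contain a ball of radius $2^{-\mathrm{poly}(n)}$, by John's ellipsoid theorem;
- arbitrary compact sets of volume at least $2^{-n^{2-\gamma}}\operatorname{vol}B_n$, by comparing volumes with $\rho=2^{-2n^{1-\gamma}}$;
- spheres, and arbitrary sets of at least $2^{n^\gamma}$ vertices of the cube inscribed in $B_n$.

For a cubic form $T$ in $k$ variables, put $\|T\|=\max_{u\in B_k}T(u)$. Our main tool says that, as far as cubic forms can tell, every set of large entropy imitates a ball.

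**Proposition 2.** *There is an absolute constant $C$ such that the following holds for all large $n$. Let $K\subseteq B_n$ be compact, let $\rho,\eta\in(0,1]$, and let $k\ge\log^2n$ be an integer with*
$$H(K,\rho)\ge C\,\frac{k}{\eta^2}\,\log^2(n/\rho).$$
*Then there are an affine map $\Lambda:\mathbb R^n\to\mathbb R^k$ and a quadratic polynomial $Q\ge1$, with coefficients bounded by $(n/\rho)^C$, such that every cubic form $T$ in $k$ variables satisfies*
$$(1-\eta)\|T\|\le\max_{x\in K}\frac{T(\Lambda x)}{Q(x)}\le(1+\eta)\|T\|.\tag{1}$$

This gives lower bounds both for general algorithms and for convex relaxations.

**Definition 3.** *A semidefinite relaxation of size $N$ of a set $K$ assigns to every $x\in K$ a positive semidefinite $N\times N$ matrix $X(x)$. It proves the bound $f\le t$ if there are a number $y\ge0$ and a positive semidefinite matrix $Y$ such that*
$$t-f(x)=y+\operatorname{tr}(YX(x))\quad\text{for all }x\in K.$$
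*It has accuracy $\alpha$ for degree $d$ if it proves $f\le\max_Kf+\alpha$ for every normalized real polynomial $f$ of degree $\le d$.*

This is the dual description of a semidefinite program whose constraints do not depend on $f$; see [12]. It covers Bernstein bounds, linear programming relaxations, and sums-of-squares hierarchies, on any subdivision of $K$ that is fixed in advance.

**Theorem 1.** *Consider any shape of large entropy and any $\delta>0$.*

*(a) If asymptotic accuracy $\varepsilon^{3+\delta}$ is feasible for cubic polynomials, then NP ⊆ P/poly.*

*(b) There is $\gamma'>0$ such that, for every large $n$ and all sufficiently small $\varepsilon$, every semidefinite relaxation of $\varepsilon K_n$ with accuracy $\varepsilon^{3+\delta}$ for degree 3 has size at least $2^{n^{\gamma'}}$.*

The inclusion NP ⊆ P/poly means that every problem in NP has Boolean circuits of polynomial size. For the shapes in the next theorem, the reduction can be found by a randomized algorithm.

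**Theorem 2.** *Suppose that a shape satisfies one of the following conditions for all large $n$:*

*(a) $K_n$ is convex and contains a ball of radius $2^{-P(n)}$, where $P$ is a fixed polynomial;*

*(b) $K_n\supseteq2^{-n^{1-\gamma}}B_n$, where $\gamma\in(0,1)$ is fixed.*

*If, for some $\delta>0$, asymptotic accuracy $\varepsilon^{3+\delta}$ is feasible for cubic polynomials, then NP=RP.*

In optimization, a constraint $x\in K_n$ is often replaced by a penalty such as $\|x\|_p^4$. This does not remove the obstacle.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $R_n=2^{n^{1-\gamma}}$. Let $\varphi_n:\mathbb R^n\to[0,\infty]$ be any functions such that, for all large $n$,*
$$\varphi_n(x)\le1\ \text{ if }|x|\le1/R_n,\qquad\varphi_n(x)\ge(|x|/R_n)^{3+\gamma}\ \text{ if }|x|>R_n.$$
*If a feasible algorithm computes $\sup_x(g(x)-\varphi_n(x))$ with any given rational accuracy for every rational cubic polynomial $g$, then NP=RP.*

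Finally, we show that entropy is the right parameter. For this purpose, we consider the sets $K_n$ themselves and accuracies $n^{-a}$.

**Definition 4.** *The exponent of a quantity $N(n,a)\ge1$ is*
$$\sup_{a>0}\ \limsup_{n\to\infty}\frac{\log\log(2N(n,a))}{\log n}.$$
*For a given shape:*

- *$h$ is the exponent of $2^{H(K_n,n^{-a})}$;*
- *$s_d$ is the exponent of the smallest size of a semidefinite relaxation of $K_n$ with accuracy $n^{-a}$ for degree $d$;*
- *$c_d$ is the exponent of the smallest size of a Boolean circuit that computes $\max_{K_n}f$ with accuracy $n^{-a}$, for normalized $f$ of degree $\le d$ with $n$ binary digits per coefficient.*

*Also, let $\kappa=\liminf_{v\to\infty}\log\log\mathrm{SAT}(v)/\log v$. Here $\mathrm{SAT}(v)$ is the circuit complexity of satisfiability for 3-CNF formulas of size $\le v$, the size being the number of variables plus the number of clauses.*

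Thus, $h$ measures the cost of exhaustive search over a fine net in $K_n$. The statement $\kappa=1$ is a circuit version of the Satisfiability Hypothesis of Stearns and Hunt [20]; see [14] for the status of that hypothesis.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every shape,*
$$c\,h\le s_d\le h\quad(d\ge3),\qquad\frac{\kappa h}{6}\le c_3\le h,\qquad\kappa h\le c_d\le h\quad(d\ge4).$$

In particular, cubic polynomials have relaxations of size $2^{n^{o(1)}}$ for every accuracy $n^{-a}$ if and only if $h=0$, that is, if and only if exhaustive search is already that cheap. If $\kappa=1$, then exhaustive search has the optimal exponent for quartic polynomials on every shape. Nothing similar holds in degree 2: the ball has $h=1$, while $c_2=0$ by [21] and $s_2=0$ by the S-lemma.

*Comment.* Our reductions are randomized or non-uniform, so we do not derive P=NP. We also do not determine the exact values of $c_3$ and $s_d$.

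## 3 Proofs

**Proof of Proposition 1.** Deleting the terms of degree $\ge3$ changes $f$ on $\varepsilon B_n$ by at most $(n+1)^d\varepsilon^3$. The extrema of the remaining quadratic polynomial on this ball can be computed with accuracy $\varepsilon^3$ in polynomial time [21]. The total error is at most $\varepsilon^{3-\delta}$ once $\varepsilon^\delta\le\frac12(n+1)^{-d}$. ∎

**Auxiliary results.** We look for a section of $K$ that has a nearly round projection. This idea comes from Milman's quotient of subspace theorem for normed spaces [13]. The use of nearly Euclidean embeddings to transfer hardness appears, for example, in [19]. For an arbitrary set, exact sections may be trivial, so we work with quadratic penalties, which we place in a denominator.

For a bounded non-empty set $S\subseteq\mathbb R^n$ and a standard Gaussian vector $g$, put
$$R(S)=\sup_{y\in S}|y|,\qquad w(S)=\mathbb E\sup_{y\in S}\langle g,y\rangle.$$
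We use two standard consequences of Gordon's inequalities [6, 7] and Gaussian concentration. In both, the matrices have independent standard Gaussian entries, and $t>0$.

**(G1)** If $U$ is a non-empty set of unit vectors and $G$ is $m\times n$, then, with probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in U}|Gu|\ge\sqrt m-1-w(U)-t.$$

**(G2)** If $\Gamma$ is $k\times n$, then, with probability at least $1-2e^{-t^2/2}$, all unit vectors $u\in\mathbb R^k$ satisfy
$$\Big|\sup_{y\in S}\langle u,\Gamma y\rangle-w(S)\Big|\le(\sqrt k+t)R(S).$$

We also use Banach's theorem [3]: the symmetric trilinear form associated with a cubic form $T$ satisfies $|T(a,b,c)|\le\|T\|\,|a|\,|b|\,|c|$.

A *rounded Gaussian matrix* is obtained by rounding each entry to the nearest multiple of $1/n$. For a matrix with $n$ columns and at most $n$ rows, the rounding error has operator norm at most $1/2$. By (G2) with $S=B_n$, such a rounded matrix has norm at most $n$ with probability $1-o(1)$.

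**Lemma 1.** *Let $\gamma,\eta\in(0,1]$, and let $\varphi:\mathbb R^n\to[0,\infty]$ satisfy $\varphi(x)\ge|x|^{3+\gamma}$ for $|x|>1$. Let $L,M,k,m$ be positive integers, put $r=2^{-L}$ and $J=L+2$, and assume that*
$$M\ge(4/r)^{3+3/\gamma},\qquad m\ge240^2k/\eta^2,\qquad Jm<n.$$
*Take independent rounded Gaussian matrices $G_1,\ldots,G_J$ of size $m\times n$ and $\Gamma$ of size $k\times n$. For $0\le j\le J$, put*
$$q_j(x)=M\sum_{i=1}^j|G_ix|^2,\qquad\mu_j(T)=\sup_x\frac{T(\Gamma x)}{1+\varphi(x)+q_j(x)},$$
*where a fraction with an infinite denominator is 0.*

*Then the following implication holds with probability at least $1-Je^{-m/32}-2e^{-k/2}$. If some point $x^*$ satisfies*
$$|x^*|\ge r,\qquad\varphi(x^*)\le1,\qquad q_J(x^*)\le1,\tag{2}$$
*then there are $j<J$ and $w\in[r,\sqrt n]$ such that, for all cubic forms $T$ in $k$ variables,*
$$(1-\eta)w^3\|T\|\le\mu_j(T)\le(1+\eta)w^3\|T\|.\tag{3}$$

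**Proof.** Define
$$y_j(x)=\frac{x}{(1+\varphi(x)+q_j(x))^{1/3}},\qquad S_j=\{y_j(x):x\in\mathbb R^n\},\qquad r_j=R(S_j).$$
Then $0\in S_j$ and $1\ge r_0\ge r_1\ge\cdots\ge r_J$. By homogeneity,
$$\mu_j(T)=\sup_{y\in S_j}T(\Gamma y).$$
Call $j$ *wide* if $w(S_j)>\sqrt m\,r_j/4$.

*Step 1: if $j$ is not wide, the next penalty reduces the radius.* Condition on $G_1,\ldots,G_j$, and suppose that $j<J$ is not wide. We claim that, with probability at least $1-e^{-m/32}$,
$$r_{j+1}\le\max(r_j/2,\ r/4).\tag{4}$$
We may assume that $r_j>0$. Let $U=\{y/|y|:y\in S_j,\ |y|\ge r_j/2\}$. Since $0\in S_j$, we have $w(U)\le2w(S_j)/r_j\le\sqrt m/2$. Apply (G1) with $t=\sqrt m/4$ and allow for rounding. With the stated probability,
$$|G_{j+1}u|\ge\sqrt m/4-3/2\ge1\quad\text{for all }u\in U.$$

Now take any $x$. If $|y_j(x)|<r_j/2$, then $|y_{j+1}(x)|<r_j/2$ as well. Otherwise, $x/|x|\in U$, so $q_{j+1}(x)\ge M|x|^2$. There are then two cases:

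- if $|x|\le(4/r)^{3/\gamma}$, then $|y_{j+1}(x)|^3\le|x|/M\le(r/4)^3$;
- if $|x|>(4/r)^{3/\gamma}$, the growth of $\varphi$ gives $|y_{j+1}(x)|^3\le|x|^{-\gamma}\le(r/4)^3$.

This proves (4).

*Step 2: some index is wide.* With probability at least $1-Je^{-m/32}$, inequality (4) holds for every $j<J$ that is not wide. If no $j<J$ were wide, we would get $r_J\le\max(2^{-J},r/4)=r/4$. But (2) gives $r_J\ge r/3^{1/3}$. So, under (2), a wide index exists. Let $j$ be the first one, and put $w=w(S_j)$. Then $r\le3r_j\le w\le\sqrt n$.

*Step 3: the projection of $S_j$ is nearly round.* The index $j$ and the set $S_j$ are independent of $\Gamma$. Put $\theta=\eta/20$. Since $j$ is wide,
$$3\sqrt k\,r_j\le12\sqrt{k/m}\;w\le\theta w.$$
Let $Z$ be the closure of $\Gamma S_j/w$. Apply (G2) with $t=\sqrt k$ and allow for rounding. With probability at least $1-2e^{-k/2}$,
$$1-\theta\le\max_{z\in Z}\langle u,z\rangle\le1+\theta\quad\text{for all unit }u.$$
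In particular, $Z\subseteq(1+\theta)B_k$. Hence $\max_ZT\le(1+\theta)^3\|T\|\le(1+\eta)\|T\|$.

For the lower bound, let $u$ be a unit vector with $T(u)=\|T\|$. By first-order optimality, $T(u,u,e)=0$ for all $e\perp u$. Choose $z=au+e\in Z$ with $e\perp u$ and $a\ge1-\theta$. Then $a\le1+\theta$ and $|e|^2\le(1+\theta)^2-(1-\theta)^2=4\theta$. By Banach's theorem,
$$\begin{aligned}T(z)&=a^3\|T\|+3aT(u,e,e)+T(e,e,e)\\&\ge\big((1-\theta)^3-12(1+\theta)\theta-8\theta^{3/2}\big)\|T\|\ \ge\ (1-20\theta)\|T\|.\end{aligned}$$
Since $\mu_j(T)=w^3\max_ZT$, we obtain (3). ∎

**Proof of Proposition 2.** We will obtain (2) by moving the origin to a random point of $K$. Put
$$\lambda=\log(n/\rho),\quad\gamma=1,\quad L=\lceil\log(2/\rho)\rceil,\quad m=\lceil240^2k/\eta^2\rceil.$$
Let $r$ and $J$ be as in Lemma 1, and let $M=(4/r)^6$. Then $\rho/4\le r\le\rho/2$, and both $J$ and $\log M$ are $O(\lambda)$. Comparing volumes gives
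$$H(K,\rho)\le n\log(3/\rho)\le n\lambda.\tag{5}$$
So, if $C$ is large enough, our hypothesis implies $Jm<n$.

Let $E\subseteq K$ consist of $2^{H(K,\rho)}$ points with pairwise distances at least $\rho$. Choose $z\in E$ uniformly and independently of the matrices. Let $\varphi$ be 0 on $(K-z)/2\subseteq B_n$ and $\infty$ elsewhere. Since $k\ge\log^2n$, the implication in Lemma 1 holds with probability $1-o(1)$ for every fixed $z$.

Stack $G_1,\ldots,G_J$ into one matrix $G$. With probability $1-o(1)$, both $G$ and $\Gamma$ have norm at most $n$. Fix such a $G$. It maps $E$ into $[-n,n]^{Jm}$. Divide this cube into cells of side $1/(nM)$. For $C$ large enough, the number of cells is
$$(2n^2M)^{Jm}=2^{O(m\lambda^2)}\le|E|/10.$$
Therefore, for at least $9/10$ of the points $z\in E$, there is another point $z'\in E$ such that $Gz$ and $Gz'$ lie in the same cell. For $x^*=(z'-z)/2$, we then have $|x^*|\ge r$, $\varphi(x^*)=0$, and $|Gx^*|\le1/M$. So (2) holds.

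Thus, all the required events occur together with positive probability. Fix such an outcome, take $j$ and $w$ from Lemma 1, and put
$$\Lambda x=\frac{\Gamma(x-z)}{2w},\qquad Q(x)=1+q_j\Big(\frac{x-z}{2}\Big).$$
Then (3) becomes (1). The bounds on the coefficients follow from $\|G\|,\|\Gamma\|\le n$, $w\ge\rho/4$, and $M\le(16/\rho)^6$. ∎

**The test forms.** We use Nesterov's construction [17], with weights. For an $l\times l$ matrix $W$, define a cubic form in $l+l^2$ variables by
$$T_W(\xi,\zeta)=\sum_{a,b}W_{ab}\,\zeta_{ab}\,\xi_a\xi_b.$$
Maximize over the direction of $\zeta$, and put $p_a=\xi_a^2/|\xi|^2$. The maximum of $|\zeta||\xi|^2$ on the unit sphere is $2/\sqrt{27}$, so
$$\|T_W\|=\frac2{\sqrt{27}}\Big(\max_p\sum_{a,b}W_{ab}^2\,p_ap_b\Big)^{1/2},\tag{6}$$
where $p$ ranges over probability vectors.

Let $W$ be the adjacency matrix of a graph with $v$ vertices and clique number $\omega$. By the Motzkin–Straus theorem [15], the maximum in (6) equals $1-1/\omega$. Hence
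$$\|T_W\|=\frac2{\sqrt{27}}\sqrt{1-1/\omega}.\tag{7}$$
These values are less than $1/2$, and for different $\omega\le v$ they differ by at least $1/(6v^2)$.

The next lemma contains the reductions needed for Theorems 1 and 4.

**Lemma 2.** *There are absolute constants $C',c'>0$ such that the following holds for all large $n$. Let $K\subseteq B_n$ be compact, $\rho\in(0,1]$, $\lambda=\log(n/\rho)$, and $\alpha=(\rho/n)^{C'}$. Let $v\ge\log n$ be an integer.*

*(a) If $H(K,\rho)\ge C'v^6\lambda^2$, then the clique problem on $v$ vertices reduces to computing the maximum of one normalized cubic polynomial on $K$ with accuracy $\alpha$.*

*(b) If $H(K,\rho)\ge C'v^{12}\lambda^2$, then every semidefinite relaxation of $K$ with accuracy $\alpha$ for degree 3 has size at least $2^{v^{c'}}-1$.*

*(c) If $H(K,\rho)\ge C'v\lambda^2$, then satisfiability of 3-CNF formulas of size $\le v$ reduces to computing the maximum of one normalized quartic polynomial on $K$ with accuracy $\alpha$.*

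*Both reductions are circuits of size $n^{O(1)}$, and they produce coefficients with $O(\lambda)$ binary digits.*

**Proof.** By (5), each hypothesis implies $v,\lambda\le n$.

**(a)** Apply Proposition 2 with $k=v+v^2$ and $\eta=1/(40v^2)$. To decide whether $\omega\ge s$, where $2\le s\le v$, let $t$ be the midpoint of the values (7) for $\omega=s-1$ and $\omega=s$. Consider the cubic polynomial
$$g(x)=T_W(\Lambda x)-tQ(x).$$
By (1) and $Q\ge1$, we have $\max_Kg\ge\eta$ if $\omega\ge s$, and $\max_Kg\le-\eta$ otherwise.

The coefficients of $g$ are bounded by $2^{O(\lambda)}$. Divide $g$ by such a bound and round its coefficients to $O(\lambda)$ digits. The two cases remain separated by a gap of $2^{-O(\lambda)}$. A circuit of polynomial size can do all this, given built-in approximations of $\Lambda$ and $Q$.

**(b)** The *positive semidefinite rank* of a non-negative matrix is the least $N$ such that its entries can be written as $\operatorname{tr}(Y_iX_j)$, with positive semidefinite $N\times N$ matrices $Y_i$ and $X_j$. We use the following result of Lee, Raghavendra, and Steurer.

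**(LRS)** *For some $c'>0$ and all large $v$, the matrix with entries*
$$\Big(\sum_{i\in I}\sigma_i\Big)^2-\frac12,\tag{8}$$
*indexed by sets $I\subseteq\{1,\ldots,v\}$ of odd size and by $\sigma\in\{-1,1\}^v$, has positive semidefinite rank at least $2^{v^{c'}}$.*

This form of their result follows from [12, Theorems 3.8 and 5.3]. For odd $l\ge3$, Theorem 5.3 gives a pseudo-density of degree $l$, bounded by $l^{3/2}$, under which $(\sigma_1+\cdots+\sigma_l)^2$ has mean 0. So the $[0,1]$-valued function $((\sigma_1+\cdots+\sigma_l)^2-\frac12)/l^2$ has pseudo-mean $-1/(2l^2)$. Theorem 3.8 then bounds the rank of the rows with $|I|=l$ from below by $l^{-O(1)}\big(v/(l^{O(1)}\log v)\big)^{l/4}$. It remains to take $l$ to be a small power of $v$.

We will extract the matrix (8) from any accurate relaxation of $K$.

*Step 1: cubic forms that represent (8).* Put
$$\Delta=\frac1{4v(v-1)},\qquad b=\frac{\Delta}{5v},\qquad\eta=\frac{b\Delta}{5}.$$
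Fix a set $I$ of odd size. For $i\ne j$ and $s,s'\in\{-1,1\}$, let $F_{ij}(s,s')=-ss'$ if $i,j\in I$, and $F_{ij}=0$ otherwise. The average of $F_{ij}(\sigma_i,\sigma_j)$ over ordered pairs $i\ne j$, and its maximum over $\sigma$, are
$$F_I(\sigma)=\frac{|I|-(\sum_{i\in I}\sigma_i)^2}{v(v-1)},\qquad F_I^*=\frac{|I|-1}{v(v-1)}.$$

Define a matrix $W$, indexed by the $2v$ pairs $(i,s)$, as follows. Its entry at $((i,s),(j,s'))$ is 0 if $i=j$, and $1+bF_{ij}(s,s')$ otherwise. Let $T_I$ be $T_W$ divided by $\frac2{\sqrt{27}}\sqrt{1-1/v}$.

For each $\sigma$, define a unit vector $u_\sigma=(\xi,\zeta)$, independent of $I$. Put $\xi_{(i,\sigma_i)}=\sqrt{2/(3v)}$ for all $i$, put $\zeta_{(i,\sigma_i),(j,\sigma_j)}=1/\sqrt{3v(v-1)}$ for $i\ne j$, and let all other coordinates be 0. We claim that
$$T_I(u_\sigma)=1+bF_I(\sigma),\qquad\|T_I\|\le1+bF_I^*+b\Delta.\tag{9}$$

The equality follows by substitution. For the inequality, take a probability vector $p$. Put $P_i=p_{(i,1)}+p_{(i,-1)}$ and $e=\sum_i|P_i-1/v|$. Draw independent signs with $\Pr(\sigma_i=s)=p_{(i,s)}/P_i$, choosing any distribution if $P_i=0$. We have
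$$\sum_{i\ne j}P_iP_j\le1-\frac1v-\frac{e^2}{v},\qquad\sum_{i,j}\Big|P_iP_j-\frac1{v^2}\Big|\le2e.$$
So the sum in (6) equals
$$\begin{aligned}\sum_{i\ne j}P_iP_j\,\mathbb E\big(1+bF_{ij}(\sigma_i,\sigma_j)\big)^2&\le\Big(1-\frac1v\Big)(1+2bF_I^*)+b^2+4be-\frac{e^2}{v}\\&\le\Big(1-\frac1v\Big)(1+2bF_I^*+10vb^2),\end{aligned}$$
where we used $4be-e^2/v\le4vb^2$. Since $\sqrt{1+2a}\le1+a$ and $5vb^2=b\Delta$, claim (9) follows.

*Step 2: transfer to $K$.* Apply Proposition 2 with this $\eta$ and $k=2v+4v^2$. This is possible because $k/\eta^2=O(v^{12})$.

For every $\sigma$, there is a finitely supported probability distribution on $K$, with expectation denoted by $\mathbb E_\sigma$, such that
$$\mathbb E_\sigma\frac{T(\Lambda x)}{Q(x)}=(1-\eta)T(u_\sigma)\quad\text{for all cubic forms }T.\tag{10}$$
Indeed, otherwise the tensor $(1-\eta)u_\sigma^{\otimes3}$ would lie outside the compact convex hull of the tensors $(\Lambda x)^{\otimes3}/Q(x)$, $x\in K$. A separating linear functional would be a cubic form violating the lower bound in (1).

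Put $t_I=(1-\eta)(1+bF_I^*+2b\Delta)$. By (9),
$$t_I-(1+\eta)\|T_I\|\ge b\Delta-4\eta=\eta.$$
So, by (1), the cubic polynomial $g_I=T_I\circ\Lambda-t_IQ$ is at most $-\eta$ on $K$. Its coefficients are bounded by $2^{O(\lambda)}$. For $C'$ large enough, a relaxation of size $N$ and accuracy $\alpha$ therefore proves $g_I\le0$:
$$t_IQ(x)-T_I(\Lambda x)=y_I+\operatorname{tr}(Y_IX(x))\quad\text{on }K.$$
Divide by $Q(x)$ and apply $\mathbb E_\sigma$. By (9) and (10),
$$(1-\eta)\,b\,\big(F_I^*-F_I(\sigma)+2\Delta\big)=y_I\,\mathbb E_\sigma\frac1{Q(x)}+\operatorname{tr}\Big(Y_I\,\mathbb E_\sigma\frac{X(x)}{Q(x)}\Big).$$
The left side is a fixed positive multiple of (8). The right side is a positive semidefinite factorization of size $N+1$. So (LRS) proves (b).

**(c)** We use the counting argument of Alon, Ben-David, Cesa-Bianchi, and Haussler [2], keeping track of two values in each coordinate.

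Take $2^{H(K,\rho)}$ points of $K$ with pairwise distances at least $\rho$, and round their coordinates to multiples of $\rho/n^3$. Each coordinate now takes at most $V=\lceil3n^3/\rho\rceil$ values. Any two rounded points differ by at least $\rho/n$ in some coordinate.

A *frame* is a set of triples $(i,a_i,b_i)$, where the coordinates $i$ are distinct and $a_i,b_i$ are grid values with $b_i-a_i\ge\rho/n$. A set of points *shatters* the frame if every combination of choices $x_i\in\{a_i,b_i\}$ is realized by one of its points.

Put $D=2nV^2$. We claim that any $D^j$ of the rounded points shatter at least $2^j$ frames. For $j=0$, take the empty frame. For $j\ge1$, split the points into pairs, and assign to each pair a triple $(i,a,b)$ that it shatters. At least $D^{j-1}$ pairs receive the same triple. They give two sets of at least $D^{j-1}$ points, one with $x_i=a$ and one with $x_i=b$. Each set shatters at least $2^{j-1}$ frames, none of which involves $i$. A frame shattered by both sets can be extended by $(i,a,b)$, which gives an additional frame shattered by their union. This proves the claim.

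At most $D^{2v}$ frames have fewer than $2v$ triples, and $\log D=O(\lambda)$. For $C'$ large enough, $\lfloor H(K,\rho)/\log D\rfloor>2v\log D$. So some frame with $2v$ triples is shattered. For its coordinates, put $u_i(x)=(x_i-a_i)/(b_i-a_i)$. Every vector in $\{0,1\}^{2v}$ is then within $n^{-2}$, in each coordinate, of $u(x)$ for some $x\in K$.

Assign one of the $u_i$ to each propositional variable. As in [10], assign two more, say $p$ and $p'$, to each clause. Write the literals of the clause as $\ell_1,\ell_2,\ell_3$, each of the form $u_i$ or $1-u_i$, repeating a literal if necessary. Put
$$g=\sum_i(u_i^2-u_i)^2+\sum_{\text{clauses}}(\ell_1+\ell_2+\ell_3+p+p'-3)^2.$$
If the formula is satisfiable, then $\min_Kg=O(vn^{-4})=o(1)$.

Conversely, suppose that $g<1/400$ at some point. Then each $u_i$ is within $1/10$ of 0 or 1. After rounding the $u_i$, each clause expression is an integer of absolute value less than $5/10+1/20$, so it is 0. Hence the formula is satisfiable.

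The coefficients of $g$, as a polynomial in $x$, are bounded by $2^{O(\lambda)}$. It remains to normalize and round $-g$ as in (a). ∎

**Proof of Theorem 1.** If $g$ is a normalized cubic polynomial and $\varepsilon\le1$, then
$$f(x)=\varepsilon^3g(x/\varepsilon)\quad\text{is normalized, and}\quad\max_{\varepsilon K_n}f=\varepsilon^3\max_{K_n}g.\tag{11}$$
So accuracy $\varepsilon^{3+\delta}$ on $\varepsilon K_n$ gives accuracy $\varepsilon^\delta$ on $K_n$. This holds both for algorithms and for relaxations.

Take $A$, $\rho$, and $\gamma$ from Definition 2, and put $K=A(K_n)$ and $v=\lfloor n^{\gamma/13}\rfloor$. For large $n$, parts (a) and (b) of Lemma 2 apply to $K$, and $\alpha\ge2^{-O(n)}$. If $g$ is a normalized cubic polynomial, then $g\circ A$ has coefficients bounded by $2^{\mathrm{poly}(n)}$. Thus, for a suitable polynomial $P'$, every $\varepsilon\le2^{-P'(n)}$ yields accuracy $\alpha/2$ on $K$.

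For (a), take $\varepsilon=2^{-P'(n)}$, with $P'$ also large enough for the accuracy guarantee in Definition 1. Build into the circuit an approximation of $A$ with polynomially many digits, enough to change the maximum by at most $\alpha/2$. Together with the assumed algorithm, Lemma 2(a) gives circuits of size $n^{O(1)}=v^{O(1)}$ for the clique problem on $v$ vertices. Hence NP ⊆ P/poly.

For (b), choose a preimage in $\varepsilon K_n$ for each point of $K$. A relaxation of $\varepsilon K_n$ with accuracy $\varepsilon^{3+\delta}$ then becomes a relaxation of $K$ of the same size and with accuracy $\alpha$. Lemma 2(b) gives the result. ∎

**Proof of Theorems 2 and 3.** We start with Theorem 3. Decreasing $\gamma$ if necessary, we may assume that it is rational. Given a graph with $v$ vertices, where $v$ is large, put
$$k=v+v^2,\qquad\eta=\frac1{40v^2},\qquad m=\frac{240^2k}{\eta^2}=O(v^6),\qquad n=v^{\lceil7/\gamma\rceil}.$$
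Let $L=2\lceil n^{1-\gamma}\rceil$ and $\varphi(x)=\varphi_n(2^{L/2}x)$. Take $r$ and $J$ as in Lemma 1, and let $M=2^{J\lceil3+3/\gamma\rceil}$.

The function $\varphi$ satisfies the growth condition of Lemma 1, and $\varphi\le1$ on $rB_n$. Also, $Jm<n$. So $G_1,\ldots,G_J$ have a common kernel vector of length $r$, and this vector satisfies (2).

The rounded matrices can be sampled in polynomial time, with error $o(1)$ in total variation. Hence, with probability $1-o(1)$, we obtain matrices for which (3) holds for some $j$ and $w$. We do not know $j$ or $w$. Suppose for the moment that $j$ is known.

Let $T$ be a rational cubic form with $1/4\le\|T\|\le1$. For rational $t>0$, use the assumed algorithm to compute, with accuracy $\eta$,
$$\sup_x\big(T(\Gamma x)/t-q_j(x)-\varphi(x)\big).$$
There are two possible outcomes:

- If the answer is at most 1, then $T(\Gamma x)/t\le1+\eta+q_j(x)+\varphi(x)$ for all $x$. So $\mu_j(T)\le(1+\eta)t$.
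- If the answer exceeds 1, then $T(\Gamma x)/t>1-\eta+q_j(x)+\varphi(x)$ for some $x$. So $\mu_j(T)>(1-\eta)t$.

By (3), $r^3/8\le\mu_j(T)\le2n^{3/2}$. Thus, the answer exceeds 1 at $t=r^3/16$ and is at most 1 at $t=4n^2$. After polynomially many bisection steps, we find $t$ with
$$(1-\eta)t<\mu_j(T)\le(1+\eta)^2t.$$

Do this for the form $T_W$ of a graph with at least one edge, and also for the form $u_1^3$, whose norm is 1. In the ratio of the two results, the unknown factor $w^3$ cancels. We obtain $\|T_W\|$ with relative error at most $6\eta$, and hence with absolute error less than $1/(12v^2)$. By (7), this determines the clique number.

Since (3) holds for all forms at once, the same matrices work for all subgraphs. Subgraphs without edges are handled directly. We can therefore find a maximum clique: go through the vertices, and delete each one whose removal does not decrease the clique number.

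Finally, run this procedure for every $j<J$, with the same bound on the number of steps. Accept only if one of the outputs is verified to be a clique of the required size. This algorithm never accepts a negative instance, and it accepts a positive instance with probability $1-o(1)$. So NP=RP, which proves Theorem 3.

We now turn to Theorem 2. By (11), the assumed algorithm lets us compute the maximum of any rational cubic polynomial on $K_n$, with any rational accuracy, in polynomial time. In case (b), apply Theorem 3 to the function that is 0 on $K_n$ and $\infty$ elsewhere.

In case (a), maximizing linear functions gives a weak validity oracle for $K_n$. By [8, Sections 4.4 and 4.6], such an oracle, together with the known inner and outer radii, suffices to compute in polynomial time two concentric homothetic ellipsoids with ratio $(n+1)\sqrt n$, one inside $K_n$ and one containing it. From them, we compute a rational affine map $A$ with
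$$n^{-2}B_n\subseteq A(K_n)\subseteq B_n.$$
Cubic polynomials on $A(K_n)$ can be maximized by composing them with $A$. The sets $A(K_n)$ satisfy (b) with $\gamma=1/2$, so Theorem 3 applies again. ∎

**Proof of Theorem 4.** *Upper bounds.* Fix $d$ and $a$, and put $\rho=n^{-a-d-1}$. Let $E\subseteq K_n$ be a largest set with pairwise distances at least $\rho$. By maximality, every $x\in K_n$ is within $\rho$ of some point $z(x)\in E$.

Every monomial $e$ of degree $\le d$ satisfies $|e(x)-e(z(x))|\le d\rho$. So, for normalized $f$ and large $n$, the number $t_0=\max_Ef$ is within $d\rho(n+1)^d\le n^{-a}/2$ of $\max_{K_n}f$. A circuit of size $|E|\,n^{O(1)}$ can evaluate $f$ at built-in approximations of all points of $E$. Hence $c_d\le h$.

For a relaxation, let $X(x)$ be the diagonal matrix with the following non-negative entries: the indicators $\mathbf 1[z(x)=z]$ for $z\in E$, and the numbers $d\rho\pm(e(x)-e(z(x)))$ for all monomials $e$ of degree $\le d$. For $f=\sum_ef_e\,e$, we have
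$$\begin{aligned}t_0+d\rho\sum_e|f_e|-f(x)={}&\sum_{z\in E}(t_0-f(z))\,\mathbf 1[z(x)=z]\\&+\sum_e|f_e|\Big(d\rho-\operatorname{sign}(f_e)\big(e(x)-e(z(x))\big)\Big).\end{aligned}$$
So this relaxation has accuracy $n^{-a}$ and size at most $|E|+2(n+1)^d$. Hence $s_d\le h$.

*Lower bounds.* We may assume that $h>0$. Let $0<h'<h$. For some $a$ and infinitely many $n$, we have $H(K_n,n^{-a})\ge n^{h'}$. Apply Lemma 2 to these $K_n$ with $\rho=n^{-a}$. Then $\lambda=O(\log n)$, and the required accuracy $\alpha$ is a fixed negative power of $n$.

Part (b) applies with $v=n^{h'/12-o(1)}$ and gives $s_3\ge c'h'/12$.

The bounds on $c_d$ are trivial if $\kappa=0$, so assume that $\kappa>0$. Then the polynomial size of the reductions does not affect the exponents. Satisfiability of a 3-CNF formula reduces to the clique problem with at most three vertices per clause. So part (a), with $v=n^{h'/6-o(1)}$, gives $c_3\ge\kappa h'/6$. Part (c), with $v=n^{h'-o(1)}$, gives $c_4\ge\kappa h'$.

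Both $s_d$ and $c_d$ are non-decreasing in $d$. Letting $h'\to h$ completes the proof. ∎
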